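\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Bits}{\mathsf{B}}
\newcommand{\Rounds}{\mathsf{R}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Fcal}{\mathcal{F}}

\begin{document}
\title{The communication complexity of decentralized principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study principal component analysis over a network of $n$ agents, and ask how much communication can be saved by local computation, such as the proximal steps of splitting methods. Let $\kappa$ be the heterogeneity of the local covariance matrices divided by the eigengap. In high dimension $d$ and at inverse polynomial accuracy, we show that computing $r$ principal components takes $\widetilde\Theta(dr(n+\tau\sqrt\kappa))$ bits. Unless nearly $d^2$ bits are sent, it also takes $\widetilde\Theta(\diam+\rho\sqrt\kappa)$ rounds. Here $\tau$ and $\rho$ are explicit parameters of the graph, and the result holds on every connected graph. The lower bounds apply to arbitrary randomized protocols with unlimited local computation, so the usual span arguments are unavailable. We show instead that the principal subspace reveals a very weak correlation between the agents' data, and we bound how fast any protocol can learn this correlation. A single multilevel proximal method attains both bounds.
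\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is the basic example of decentralized optimization over a compact submanifold. Each of $n$ agents holds a covariance matrix $C_i\in\R^{d\times d}$, and together they solve
\begin{equation}\label{prob}
\min_{x_1,\dots,x_n}\ -\frac12\sum_{i=1}^n\tr(x_i^\top C_ix_i)\quad \mathrm{s.t.}\quad x_1=\dots=x_n\in\mathrm{St}(d,r),
\end{equation}
where $\mathrm{St}(d,r)=\{x\in\R^{d\times r}:x^\top x=I_r\}$.

Most methods for \eqref{prob} use $C_i$ only through matrix products \cite{chen,ye,li}. The decentralized Douglas-Rachford method (DDRS) of Deng, Hu and Wang \cite{deng} does more local work: at each iteration, each agent evaluates a proximal operator, which here is a resolvent of $C_i$. In their PCA experiments, DDRS is much faster than gradient tracking. Their theory gives it the same $O(1/K)$ rate, and does not say how large the advantage can be.

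Existing lower bounds do not settle this either. They restrict how an agent may access its matrix or which vectors it may send, whereas an agent that owns $C_i$ can send any function of it. We therefore ask: \emph{if local computation is free and messages are arbitrary, how much communication does \eqref{prob} require?}

\subsection{Our contributions}
Let $\bar C$ be the average of the $C_i$, let $\Delta$ be its $r$-th eigengap, suppose $\|C_i-\bar C\|_2\le\delta$, and put $\kappa=\delta/\Delta$. We answer the question up to logarithmic factors on every connected graph, in terms of two graph parameters $\tau$ and $\rho$ defined in \eqref{params}.

\begin{itemize}
\item \textbf{A lower bound on bits for all protocols.} Every protocol sends $\Omega(dr(n+\tau\sqrt\kappa))$ bits (Theorem~\ref{thm:bits}). For two agents with unrelated data this is $\Omega(dr/\sqrt\Delta)$, so block Krylov iteration is nearly optimal among all protocols. To our knowledge, no previous unconditional bound for PCA exceeds the cost of sending one solution per agent by a power of $1/\Delta$.

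\item \textbf{A lower bound on rounds for all protocols.} Every protocol that sends appreciably fewer than $d^2$ bits needs $\Omega(\diam+\rho\sqrt\kappa\log(1/\epsilon))$ rounds to reach accuracy $\epsilon$ (Theorem~\ref{thm:rounds}). This covers finite-precision DDRS with any step sizes and any local solver.

\item \textbf{One method that attains both bounds.} We combine a local proximal operator of step size $1/(2\delta)$ with a hierarchy of sampled subnetworks. The method matches both bounds at once, for every rank and every graph (Theorem~\ref{thm:upper}).
\end{itemize}

The lower bounds concern high dimension and high accuracy (Assumption~\ref{ass:regime}). Our method uses knowledge of the graph and is not a gossip scheme. We do not claim that DDRS itself is optimal.

\subsection{Related works}
With a mixing matrix of second singular value $\sigma_2$, DeEPCA \cite{ye} takes $\tO(\Delta^{-1}(1-\sigma_2)^{-1/2})$ rounds. Block Krylov iteration \cite{musco} over a spanning tree takes $\tO(\diam/\sqrt\Delta)$ rounds and $\tO(ndr/\sqrt\Delta)$ bits. For $r=1$ and a central server, locally preconditioned shift-and-invert takes $\tO(\sqrt\kappa)$ rounds \cite{gss}. Shift-and-invert with variance reduction gives a factor $n^{3/4}$ for finite sums \cite{garber,lazy}. Our method builds on these works, on the scaled Newton iteration of \cite{pan}, and on recursive preconditioning by sampled matrices \cite{st}.

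Lower bounds with a square-root dependence on the conditioning are known for matrix-vector queries \cite{ser}. They are also known for span-restricted methods in distributed and finite-sum optimization \cite{as,scaman,zhou}. Recent bounds under bandwidth constraints likewise assume zero-respecting methods \cite{tyurin}. For unrestricted protocols, distributed low-rank approximation has lower bounds of order $ndr$ \cite{kvw,bwz}, which do not involve the eigengap.

For two players, our Lemma~\ref{lem:corr} is essentially the Gap-Hamming bound of Chakrabarti and Regev \cite{cr}, in the form given by Hadar et al.\ \cite{hlps}. We also borrow from \cite{hlps} the use of shared randomness to shift a correlation. Related multiparty bounds for frequency moments appear in \cite{wz}. Our round bound combines the chain of \cite{as} with a continuous version of pointer chasing \cite{nw}. Averaging over the cuts of a network is standard \cite{crr}.

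\subsection{Notation}
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants. A tilde also hides powers of $\log(nd/(\Delta\epsilon))$. If $x$ has orthonormal columns, $C|_x$ is the compression of $C$ to the orthogonal complement $x^\perp$ of these columns. The \emph{mass} of a set $S$ of agents is $|S|/n$.

\section{Preliminary}

The agents are the vertices of a connected undirected graph, with $n\ge2$ and diameter $\diam$. Inputs that satisfy the following assumption are called \emph{admissible}.

\begin{assumption}\label{ass:data}
The parameters satisfy $1\le r<d$, $0<\Delta\le\delta\le1$ and $\Delta\le1/4$. The matrices satisfy
\[
0\preceq C_i\preceq I,\qquad \|C_i-\bar C\|_2\le\delta,\qquad \lambda_r(\bar C)-\lambda_{r+1}(\bar C)\ge\Delta .
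\]
\end{assumption}
For $\delta=1$, the second condition is vacuous.

\subsection{Protocols}
All agents know the graph and the parameters, and they share a random string. In each round, an agent sends each neighbor a binary word. This word may be any measurable function of the agent's matrix, the random string and the words it has received. As usual, the word belongs to a prefix-free code determined by the random string and the earlier words on that edge. The code may consist of the empty word alone.

\begin{definition}
Let $P_*$ be the projector onto the leading $r$-dimensional eigenspace of $\bar C$. A protocol has \emph{accuracy $\epsilon$} if, on every admissible input and with probability at least $2/3$, a designated agent outputs $x\in\mathrm{St}(d,r)$ with $\|xx^\top-P_*\|\le\epsilon$. We denote by $\Bits$ its total number of bits over all edges, and by $\Rounds$ its number of rounds, both in the worst case over admissible inputs.
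\end{definition}

\subsection{Two graph parameters}
For integers $k\ge2$ and $D\ge1$, a \emph{$(k,p,D)$-family} consists of $k$ sets of agents, each of mass at least $p>0$, at pairwise distance at least $D$. We define
\begin{equation}\label{params}
\tau=\max_{(k,p,D)\text{-families}}Dk^{5/4}\sqrt p,\qquad
\rho=\max_{(2,p,D)\text{-families}}D\sqrt p .
\end{equation}
In any family, $kp\le1$. The neighborhoods of radius $\lceil D/2\rceil-1$ of the sets are disjoint, so $Dk\le2n$. Together with the family of all singletons, this gives $n^{3/4}\le\tau\le2n$. Also $1/2\le\rho\le\tau$. The orders of magnitude on common graphs are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Graph & $\tau$ & $\rho$\\
\midrule
Path or ring & $n$ & $n$\\
Square grid & $n^{3/4}$ & $n^{1/2}$\\
Bounded diameter (e.g., star or complete) & $n^{3/4}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Every symmetric stochastic mixing matrix $W$ on the graph satisfies $\rho\le(1-\sigma_2)^{-1/2}$. Indeed, let $f$ be the distance to the first set of a $(2,p,D)$-family, truncated at $D$. Then $(1-\sigma_2)pnD^2/2\le f^\top(I-W)f\le n/2$.

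\section{A multilevel proximal method}

One agent $o$, the root, runs block inverse iteration. It must solve systems with a matrix $H=\sigma I-\bar C|_x\succeq(\Delta/2)I$, where $x$ holds the vectors already found. An exact product with $H$ involves every agent. Most products will instead use a \emph{surrogate}
\begin{equation}\label{surrogate}
\hat C=C_o+\sum_{i=1}^nw_i(C_i-C_o),
\end{equation}
whose weights are supported on a small subtree containing $o$. To multiply by $\hat C$, the root sends a block of vectors down the subtree, and the weighted products are summed on the way back.

Put $J=\lceil\log_4(14\kappa)\rceil$ and $\eta=1/(6J)$. We use surrogates with
\begin{equation}\label{accuracy}
\|\hat C_j-\bar C\|_2\le\eta\delta4^{-j},\qquad 0\le j<J.
\end{equation}
Let $H_o=\sigma I-C_o|_x$ and $H_j=\sigma I-\hat C_j|_x$, and define
\begin{equation}\label{recursion}
Z_0=\tfrac12(H_o+2\delta I)^{-1},\qquad Z_{j+1}=4(1-2\eta)(Z_j-Z_jH_jZ_j).
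\end{equation}
The operator $Z_0$ is a multiple of the proximal operator of $\frac12y^\top H_oy$ with step size $1/(2\delta)$, and needs no communication. Applying $Z_{j+1}$ takes two applications of $Z_j$ and one product with $H_j$. The more accurate surrogates are therefore used less often. We solve $Hy=v$ by
\begin{equation}\label{richardson}
y\leftarrow y+Z_J(v-Hy),
\end{equation}
starting from $y=0$. Algorithm~\ref{alg} gives the whole method.

\begin{algorithm}[htbp]
\caption{Multilevel proximal method for \eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A root $o$, surrogates $\hat C_0,\dots,\hat C_{J-1}$, an integer $q$.
\STATE Let $x$ have no columns. Set $\theta=0$ and $\Lambda=1$.
\LOOP
\STATE Let $s$ be $r$ minus the number of columns of $x$. Set $H=(\theta+2\Lambda)I-\bar C|_x$.
\STATE Draw $\Gamma$ with $s$ independent standard Gaussian columns in $x^\perp$. Compute $\Ycal=\mathrm{range}(H^{-q}\Gamma)$ by \eqref{richardson}.
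\STATE If $\Lambda\le\Delta$, append an orthonormal basis of $\Ycal$ to $x$, broadcast $x$ and stop.
\STATE Compute the Ritz pairs of $\bar C$ on $\Ycal$, and let $\theta$ be the smallest Ritz value.
\STATE Append to $x$ the Ritz vectors with value above $\theta+\Lambda/4$. Halve $\Lambda$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

The first lemma relates the cost of a surrogate to $\tau$ and $\rho$. The proofs for this section are in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:sample}
There is a root $o$ with the following property. For each $\zeta\in(0,1]$, one can draw weights $w_i\in[0,1]$, independently of the data, supported on a tree rooted at $o$ with $\tO(\tau/\sqrt\zeta)$ edges and depth $\tO(\rho/\sqrt\zeta)$. For any fixed symmetric $d\times d$ matrices with $\|E_i\|_2\le1$, with probability at least $1-1/(10J)$,
\[
\Big\|\sum_iw_iE_i-\frac1n\sum_iE_i\Big\|_2\le\zeta .
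\]
\end{lemma}

Since $\|C_i-C_o\|_2\le2\delta$, the choice $\zeta=\eta4^{-j}/2$ gives \eqref{accuracy}. The next lemma shows that this accuracy is enough.

\begin{lemma}\label{lem:precond}
Suppose that Assumption~\ref{ass:data} and \eqref{accuracy} hold, and that $H\succeq(\Delta/2)I$. Then the spectrum of $H^{1/2}Z_JH^{1/2}$ lies in $[\eta/2,1-\eta]$.
\end{lemma}

Combining the two lemmas gives the upper bound.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:data} holds and $0<\epsilon<1$. With $q=\tO(1)$, $\tO(1)$ steps of \eqref{richardson} per system and $\tO(1)$ bits per transmitted number, Algorithm~\ref{alg} has accuracy $\epsilon$. Each message has $\tO(dr)$ bits, and
\[
\Bits=\tO\big(dr(n+\tau\sqrt\kappa)\big),\qquad \Rounds=\tO\big(\diam+\rho\sqrt\kappa\big).
\]
\end{theorem}

\section{Lower bounds for arbitrary protocols}

Some condition on the dimension is necessary, since the agents can always send their whole matrices.

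\begin{assumption}\label{ass:regime}
For a sufficiently small absolute constant $c_0>0$, we have $d\ge c_0^{-1}(r\kappa^2+\log n)$ and $0<\epsilon\le(nd)^{-2}$.
\end{assumption}

\subsection{The number of bits}
In a \emph{blackboard protocol}, players take turns writing bits that all of them see, and the last bit accepts or rejects. The following lemma says that a weak common correlation is expensive to detect, however many coordinates carry it. The proofs for this subsection are in Appendix~\ref{app:bits}.

\begin{lemma}\label{lem:corr}
Let $G_0,\dots,G_k$ be independent standard Gaussian vectors in $\R^N$. Give player $l\in\{1,\dots,k\}$ the input $Y_l=\sqrt t\,G_0+\sqrt{1-t}\,G_l$. If a randomized blackboard protocol writes at most $b$ bits, then its acceptance probability $P(t)$ satisfies
\[
|P(t)-P(0)|\le2t\sqrt{2kb},\qquad 0\le t\le1/2 .
\]
\end{lemma}

A correlation between the summands changes the scale of their sum. The next lemma shows that the resolvent of a random matrix measures this scale very precisely. An $m\times m$ \emph{GOE matrix} is symmetric with independent centered Gaussian entries, of variance $1/m$ above the diagonal and $2/m$ on it.

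\begin{lemma}\label{lem:goe}
There is an absolute constant $g_0\in(0,1/4)$ such that the following holds. Let $0<g\le g_0$ and $m\ge r/g^2$. Let $G$ be an $m\times m$ GOE matrix, fix $U\in\mathrm{St}(m,r)$, and put
\[
\phi(y)=\big(2+3g-\min\{y,2+2g\}\big)^{-1},\qquad F_a=\tr\big(U^\top\phi(aG)U\big).
\]
Then, for $1\le a\le1+g/4$,
\[
\E F_a-\E F_1=\Omega\big(r(a-1)/\sqrt g\big),\qquad \Var F_a=O\big(r/(m\sqrt g)\big).
\]
\end{lemma}

We construct inputs for which $F_a$ can be read from $P_*$. This yields our main result.

\begin{theorem}\label{thm:bits}
Under Assumptions~\ref{ass:data} and~\ref{ass:regime}, on every connected graph, every protocol of accuracy $\epsilon$ has
\[
\Bits=\Omega\big(dr(n+\tau\sqrt\kappa)\big).
\]
\end{theorem}

\subsection{The number of rounds}
Two parties who hold alternate factors of a product of rotations can follow a vector through it at about one factor per exchange. The next lemma shows that long messages do not let them go faster. The proofs for this subsection are in Appendix~\ref{app:rounds}.

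\begin{lemma}\label{lem:chase}
Let $m\ge4$, let $U_1,\dots,U_K$ be independent Haar matrices in $\mathrm{SO}(m)$, and put $u_j=U_j\cdots U_1e_1$. Alice holds the factors of odd index and Bob those of even index. Fix $j\le K$. Suppose that they run a deterministic protocol with $j-1$ phases of simultaneous messages and at most $2^b$ transcripts. Then any estimate $\hat u$ made by the party who does not hold $U_j$ satisfies
\[
\Pr\big[\|\hat u-u_j\|\le1/4\big]\le\tfrac12+256K^2b/m^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:rounds}
Under Assumptions~\ref{ass:data} and~\ref{ass:regime}, on every connected graph, every protocol of accuracy $\epsilon$ with $\Bits\le c_0d^2/(\kappa^2\log^4(1/\epsilon))$ has
\[
\Rounds=\Omega\big(\diam+\rho\sqrt\kappa\log(1/\epsilon)\big).
\]
\end{theorem}

\subsection{Consequences}
Fix the graph, $r$, $\delta$ and $\Delta$, and let $d$ be large with $\epsilon=(nd)^{-2}$. A method that sends $\tO(dr)$ bits per message, and stays within the above number of rounds, meets the bit restriction of Theorem~\ref{thm:rounds}. On a ring, every finite-precision implementation of DDRS therefore needs $\Omega(n\sqrt{\delta/\Delta}\log(1/\epsilon))$ rounds in the worst case. Block Krylov iteration needs $\tO(n/\sqrt\Delta)$. Up to logarithms, local computation can thus reduce the cost on a ring by the factor $\sqrt\delta$ and no further. For unrelated data, it gives no worst-case gain.

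Theorem~\ref{thm:bits} also applies to streaming. Take $n=2$ and $\delta=1$, and let the agents pass the memory state of an algorithm back and forth. In the same regime, an algorithm that reads the rows of a data matrix in $T$ passes with $S$ bits of memory must have $TS=\Omega(dr/\sqrt\Delta)$.

\section{Conclusion}
We determined the bit and round complexity of high-dimensional, high-accuracy decentralized PCA on every connected graph, up to logarithmic factors and with no restriction on the protocol. The complexity depends on the data through heterogeneity divided by eigengap, and local proximal steps suffice to attain it. Three questions remain open: the bit complexity at constant accuracy, the complexity when $d$ is much smaller than $r\kappa^2$, and whether a gossip-based splitting method can attain the round bound.

\appendices

\section{Useful lemmas}

We use three published facts.
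\begin{itemize}
\item[(F1)] \cite{tropp} Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|_2\le b$ and $\|\sum_i\E X_i^2\|_2\le v$. Then $\Pr[\|\sum_iX_i\|_2\ge s]\le2d\exp(-s^2/(2v+2bs/3))$.
\item[(F2)] An $m\times m$ GOE matrix satisfies $\Pr[\|G\|_2>2+s]\le2e^{-ms^2/4}$ \cite{ds}. The distribution function of its expected spectral measure is uniformly within $O(1/m)$ of that of the semicircle law on $[-2,2]$ \cite{ttk}.
\item[(F3)] For $m\ge3$, every probability measure $\mu$ on $\mathrm{SO}(m)$ satisfies $W_2^2(\mu,\mathrm{Haar})\le\frac8{m-2}\mathrm{KL}(\mu\,\|\,\mathrm{Haar})$, where $W_2$ is the Wasserstein distance for the Frobenius norm. This is Talagrand's inequality \cite{ov} with the Ricci bound $(m-2)/4$ \cite{meckes}.
\end{itemize}

\begin{lemma}\label{lem:proj}
Let $M=\left(\begin{smallmatrix}\sigma I_r&V^\top\\V&Y\end{smallmatrix}\right)$ be symmetric, with $\lambda_1(Y)\le\sigma-g$ and $\|V\|_2\le g/4$. Then $\lambda_r(M)-\lambda_{r+1}(M)\ge g$. The lower left block of the leading rank-$r$ projector of $M$ is within $8\|V\|_2^2/g^2$ of $(\sigma I-Y)^{-1}V$ in spectral norm.
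\end{lemma}
\begin{proof}
Interlacing gives $\lambda_r(M)\ge\sigma$ and $\lambda_{r+1}(M)\le\lambda_1(Y)$. Write the projector as the resolvent integral over $|z-\sigma|=g/2$, and expand in $V$. The resolvent for $V=0$ has norm at most $2/g$ on this circle, so the term of order $j$ has norm at most $(2\|V\|_2/g)^j$. The terms of order zero and one have lower left blocks $0$ and $(\sigma I-Y)^{-1}V$. Summing over $j\ge2$ gives the bound.
\end{proof}

The following decomposition is standard \cite{ls}.

\begin{lemma}\label{lem:decomp}
For each integer $D\ge1$, the agents can be partitioned into at most $1+\log_2n$ classes. Each class is a union of clusters at pairwise distance at least $D$, and each cluster lies in a ball of radius $D\log_2n$. The first class has mass at least $1/2$.
\end{lemma}
\begin{proof}
Among the available agents, grow a ball in steps of $D$ until a step fails to double its size. Keep the ball before that step as a cluster, and postpone the last shell. Repeat until no agent is available. The clusters form a class containing at least half of the agents. Recurse on the postponed agents.
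\end{proof}

\section{Convergence of the multilevel method}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:sample}}
\emph{The root.} Apply Lemma~\ref{lem:decomp} with $D=\lceil3\rho\rceil$. Some cluster $S_0$ of the first class has mass at least $1/8$. Otherwise these clusters could be grouped into two sets of mass at least $1/8$, giving $\rho\ge3\rho/\sqrt8$. Choose $o\in S_0$. By the definition of $\rho$, the agents at distance at least $y$ from $S_0$ have mass at most $8\rho^2/y^2$. Hence all agents but a mass $\zeta/4$ lie within distance $R$ of $o$, where $1\le R\le n$ and $R=\tO(\rho/\sqrt\zeta)$.

\emph{The weights.} For each power of two $D\le R$, take the decomposition of Lemma~\ref{lem:decomp}. For $D=1$, use one class of singletons instead. Split the classes so that the cluster sizes within a class differ by a factor of at most two. Over all scales there are $Q=O(\log^3n)$ classes. Let $m_i$ be the smallest mass of a class containing agent $i$. Each class contributes at most one to $\sum_i1/(nm_i)$, so this sum is at most $Q$.

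Discard the agents farther than $R$ from $o$, and those with $m_i<\zeta/(4Q)$. Their total mass is at most $\zeta/2$. Sample every other agent independently with probability
\[
\pi_i=\min\{1,Lm_i/(n\zeta^2)\},
\]
where $L$ is a large constant times $Q\log(dJ)$. Put $w_i=1/(n\pi_i)$ for sampled agents and $w_i=0$ otherwise. Over the agents not discarded, the matrices $(w_i-1/n)E_i$ satisfy (F1) with $b=4Q\zeta/L$ and $v=Q\zeta^2/L$. Their sum thus has norm at most $\zeta/2$, except with probability $1/(20J)$.

\emph{The tree.} Consider a class at scale $D$ with $k\ge2$ clusters and total mass $\mu$. It is a $(k,\mu/(2k),D)$-family, so $k^{3/4}\sqrt\mu\le\sqrt2\,\tau/D$. The expected number of its clusters that contain a sampled agent is at most
\[
\min\{k,L\mu^2/\zeta^2\}\le k^{3/4}(L\mu^2/\zeta^2)^{1/4}=\tO\big(\tau/(D\sqrt\zeta)\big).
\]
The final bound also holds for $k=1$, because $D\le R$ and $\rho\le\tau$.

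Choose a sampled representative in each such cluster. Join it by a shortest path to the representative of its cluster at scale $2D$, or to $o$ if $D$ is the largest scale. Each path has length $O(D\log n)$. The union has $\tO(\tau/\sqrt\zeta)$ edges in expectation, and its breadth-first tree from $o$ has depth $O(R\log n)$. If the size exceeds $20J$ times its expectation, use zero weights and the trivial tree. This happens with probability at most $1/(20J)$. \qed

\subsection{Proof of Lemma~\ref{lem:precond}}
Put $T_j=H^{1/2}Z_jH^{1/2}$ and
\[
a_0=\min\{\eta/2,1/(14\kappa)\},\qquad a_{j+1}=\min\{\eta/2,4(1-3\eta)a_j\}.
\]
We prove by induction that $a_jI\preceq T_j\preceq(1-\eta)I$ and $\|Z_j\|_2\le4^j/(2\delta)$. For $j=0$, this follows from $H+\delta I\preceq H_o+2\delta I\preceq H+3\delta I$.

By \eqref{accuracy} and the induction hypothesis, $Z_j(H_j-H)Z_j$ lies between $-\frac\eta2Z_j$ and $\frac\eta2Z_j$. Hence $Z_{j+1}\preceq4Z_j$, and
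\[
4(1-2\eta)\big((1-\tfrac\eta2)T_j-T_j^2\big)\preceq T_{j+1}\preceq4(1-2\eta)\big((1+\tfrac\eta2)T_j-T_j^2\big).
\]
The right side is at most $(1-2\eta)(1+\eta/2)^2I\preceq(1-\eta)I$. The parabola $y(1-\eta/2-y)$ takes equal values at $\eta/2$ and $1-\eta$, so its minimum on $[a_j,1-\eta]$ is at $a_j$. The left side is therefore at least $4(1-3\eta)a_jI$, which completes the induction. Finally, $4^J\ge14\kappa$ and $(1-3\eta)^J\ge1/2$ give $a_J=\eta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
With probability at least $9/10$, all surrogates satisfy \eqref{accuracy}. Let $\xi$ be a sufficiently high fixed power of $\Delta\epsilon/d$. Call each pass through the loop a stage. There are $O(\log(1/\Delta))$ stages, and $\Lambda>\Delta/2$ in all of them. We first take the linear solves to be exact.

\emph{One stage.} Let $(\beta_j,v_j)$ be the eigenpairs of $\bar C|_x$ in decreasing order. We maintain $s\ge1$ and
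\begin{equation}\label{invariant}
|\beta_j-\theta|\le\Lambda\qquad(j\le s).
\end{equation}
This holds initially. It implies that the eigenvalues $h_j=\theta+2\Lambda-\beta_j$ of $H$ are at least $\Lambda$, and that $h_j\le3\Lambda$ for $j\le s$.

With probability $1-O(\xi)$, the range of $\Gamma$ has a basis $v_j+\sum_{l>s}\omega_{lj}v_l$, $j\le s$, whose coefficients are polynomially bounded in $d/\xi$. Applying $H^{-q}$ multiplies $\omega_{lj}$ by $(h_j/h_l)^q$. This factor is at most $(48/49)^q$ when $\beta_j-\beta_l\ge\Lambda/16$. For $q=O(\log(d/\xi))$, deleting all such terms moves the subspace by at most $\xi$. After conjugating $\bar C|_x$ by a rotation within $O(\xi)$ of the identity, we can therefore write
\[
\Ycal=\mathcal V\oplus\Ycal_0 .
\]
Here $\mathcal V$ is the whole spectral subspace for $[\beta_s+\Lambda/16,\infty)$. The space $\Ycal_0$ is nonzero and lies in the spectral subspace for $(\beta_s-\Lambda/16,\beta_s+\Lambda/16)$. Three facts follow.

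First, the smallest Ritz value $\theta'$ satisfies $|\theta'-\beta_s|\le\Lambda/8$.

Second, an appended Ritz vector has value above $\beta_s+\Lambda/8$, which is separated by $\Lambda/16$ from the spectrum on $\Ycal_0$. The vector is thus within $O(\xi/\Lambda)$ of the invariant subspace $\mathcal V$, and its residual is $O(\xi/\Lambda)$.

Third, the Rayleigh quotient is at most $\theta'+\Lambda/4$ on the span of the remaining Ritz vectors, and also on the complement of $\Ycal$ in $x^\perp$. The coupling between these two spaces has norm at most $\Lambda/16+O(\xi)$. So the new compression has largest eigenvalue at most $\theta'+\Lambda/2$.

At least one Ritz vector remains, and by interlacing the new $\beta_s$ is at least the old one. Hence \eqref{invariant} holds for $\theta'$ and $\Lambda/2$.

\emph{The last stage.} By the residual bounds, $\bar C$ is within $O(r\xi/\Delta)$ of the direct sum of the appended Ritz values and $\bar C|_x$. By interlacing, these Ritz values and $\beta_1,\dots,\beta_s$ are all at least $\lambda_r(\bar C)$. Weyl's inequality then gives $\beta_s-\beta_{s+1}\ge\Delta/2\ge\Lambda/2$. All the terms $\omega_{lj}$ are now deleted, so $\Ycal$ is within $\xi$ of $\mathrm{span}(v_1,\dots,v_s)$. The Davis-Kahan theorem bounds the final error by $\xi$ times a polynomial in $r/\Delta$, which is at most $\epsilon/2$.

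\emph{Inexact solves and rounding.} By Lemma~\ref{lem:precond}, iteration \eqref{richardson} contracts by $1-\eta/2$ in the $H$-norm. The root normalizes every block before sending it. Rounding the transmitted entries to $b$ binary places then causes an error of at most $e=\mathrm{poly}(n,d)2^{-b}$ per unit input in each product. Let $e_j$ be the resulting error per unit input for $Z_j$. Since $\|Z_j\|_2=O(1/\Delta)$ and $\|H_j\|_2=O(1)$, we have $e_0=0$ and $e_{j+1}=O(\Delta^{-2})(e_j+e)$ while $e_j\le1$. With high probability, $H^{-q}\Gamma$ has condition number $2^{\tO(1)}$.

Thus $b=\tO(1)$ and $\tO(1)$ steps of \eqref{richardson} give $\Ycal$, the Ritz matrix and the broadcast output to within $\xi$. The argument above tolerates these perturbations. Each recipient orthonormalizes the output. The total failure probability is below $1/3$.

\emph{Cost.} An application of $Z_J$ uses $2^{J-1-j}$ products with $H_j$. By Lemma~\ref{lem:sample}, each takes $\tO(2^j\tau)$ messages and $\tO(2^j\rho)$ rounds. As $2^J=O(\sqrt\kappa)$, the sum over $j$ is $\tO(\tau\sqrt\kappa)$ messages and $\tO(\rho\sqrt\kappa)$ rounds. A product with $\bar C$ takes $O(n)$ messages and $O(\diam)$ rounds. The algorithm performs $\tO(1)$ operations of each kind. \qed

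\section{The lower bound on bits}\label{app:bits}

\subsection{Proof of Lemma~\ref{lem:corr}}
By averaging, we may fix the random string. Put $S=\sum_{1\le l<l'\le k}\langle G_l,G_{l'}\rangle$. We first show that the transcript $\Pi$ of any $b$-bit protocol with inputs $G_1,\dots,G_k$ satisfies
\begin{equation}\label{fisher}
\E\big[\E[S\mid\Pi]^2\big]\le2kb .
\end{equation}
The inputs that produce a given transcript form a product set. Given $\Pi$, the $G_l$ are therefore independent, with positive definite covariances $\Sigma_l$. Expand $S$ around the conditional means. The centered bilinear terms are uncorrelated with each other and with the linear terms. Hence
\[
\Var(S\mid\Pi)\ge\sum_{l<l'}\tr(\Sigma_l\Sigma_{l'})\ge\binom k2N+(k-1)\sum_l\log\det\Sigma_l ,
\]
where we applied $y\ge1+\log y$ to the eigenvalues of $\Sigma_l\Sigma_{l'}$.

A Gaussian maximizes entropy for a given covariance, so $-\E\log\det\Sigma_l\le2I(G_l;\Pi)$. Independence gives $\sum_lI(G_l;\Pi)\le I(G_1,\dots,G_k;\Pi)\le b$. Since $\E S=0$ and $\Var S=\binom k2N$, the law of total variance proves \eqref{fisher}.

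The joint density $\varphi_t$ of $Y_1,\dots,Y_k$ is Gaussian, with diagonal covariance blocks $I$ and off-diagonal blocks $tI$. Therefore $\partial_t\varphi_t=\sum_{l<l'}\langle\nabla_l,\nabla_{l'}\rangle\varphi_t$. Write $\varphi_t$ as an average over $G_0$ of product densities. Each $\nabla_l$ then produces a factor $-G_l/\sqrt{1-t}$, and so
\[
P'(t)=(1-t)^{-1}\,\E[\mathbf 1_{\mathrm{accept}}\,S].
\]
For fixed $t$ and $G_0$, the protocol is a $b$-bit protocol with inputs $G_1,\dots,G_k$. By \eqref{fisher} and the Cauchy-Schwarz inequality, $|P'(t)|\le2\sqrt{2kb}$. Integrating in $t$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:goe}}
Let $\nu$ be the expected spectral measure of $G$. The functions $\phi(ay)^2$ and
\[
y\phi'(ay)=y\,\phi(ay)^2\,\mathbf 1[ay<2+2g]
\]
have total variation $O(g^{-2})$. By (F2), replacing $\nu$ by the semicircle law changes their integrals by $O(1/(mg^2))=O(1)$. Under the semicircle law, the region $y\le1$ contributes $O(1)$. With $s=2-y$, the region $1\le y\le2$ contributes $\Theta(\int_0^1\sqrt s\,(g+s)^{-2}ds)$. For small $g_0$, it follows that
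\begin{equation}\label{integrals}
\int\phi(ay)^2\,d\nu=\Theta(g^{-1/2}),\qquad\int y\phi'(ay)\,d\nu=\Theta(g^{-1/2}).
\end{equation}
Rotation invariance gives $\E F_a=r\int\phi(ay)\,d\nu$. Differentiating in $a$ proves the first claim.

Given the eigenvalues of $G$, we have $F_a=\sum_j\phi(a\lambda_j)P_{jj}$, where $P$ is a uniformly random projector of rank $r$. Each $P_{jj}$ has a beta distribution with mean $r/m$ and variance at most $2r/m^2$. The $P_{jj}$ are exchangeable with constant sum, so they are negatively correlated. As $\phi>0$, the conditional variance of $F_a$ is at most $2rm^{-2}\tr\phi(aG)^2$.

The conditional mean is $(r/m)\tr\phi(aG)$. The Gaussian Poincar\'e inequality and $|\phi'|\le\phi/g$ give
\[
\Var\big(\tr\phi(aG)\big)\le\frac{2a^2}{mg^2}\,\E\tr\phi(aG)^2 .
\]
Therefore
\[
\Var F_a\le\Big(\frac{2r}m+\frac{2a^2r^2}{m^2g^2}\Big)\int\phi(ay)^2\,d\nu .
\]
The second claim follows from \eqref{integrals} and $m\ge r/g^2$. \qed

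\subsection{Proof of Theorem~\ref{thm:bits}}
Put $m=d-r$. We begin with the terms that do not involve $\kappa$.

\begin{lemma}\label{lem:easy}
Under Assumptions~\ref{ass:data} and~\ref{ass:regime}, every protocol of accuracy $\epsilon$ has $\Bits=\Omega(ndr)$ and $\Rounds\ge\diam/2$.
\end{lemma}
\begin{proof}
Take independent uniform $V_i\in\{\pm1\}^{m\times r}$ with average $\bar V$. Put $\beta=1/(16nmr)$ and
\[
C_i=\tfrac12I+\Delta\begin{pmatrix}I_r&\beta V_i^\top\\\beta V_i&0\end{pmatrix}.
\]
These inputs are admissible. By Lemma~\ref{lem:proj}, a successful output gives each entry of $\bar V$ with error at most $8\beta mr+\epsilon/\beta<1/n$. It thus determines $\sum_iV_i$ exactly.

Let $i$ be any agent other than the designated one. Its outgoing messages, the other inputs and the random string determine $V_i$ with probability at least $2/3$. By Fano's inequality, it sends at least $2mr/3-1$ bits in expectation. Summing over $i$ gives the first claim. Every input must also reach the designated agent, which gives the second.
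\end{proof}

\emph{The hard inputs.} Choose a family $S_1,\dots,S_k$ attaining $\tau$, with each set of mass exactly $p$. Put
\[
h=\frac{\delta p\sqrt k}{16}\le\frac\delta{16},\qquad g=\frac\Delta h\ge\frac{16}\kappa,\qquad\text{so that}\qquad\tau\sqrt\kappa=\frac{4Dk}{\sqrt g}.
\]
If $g>g_0$, then $\tau\sqrt\kappa=O(n)$ and Lemma~\ref{lem:easy} suffices. Assume $g\le g_0$. By Assumption~\ref{ass:regime}, $mg^2/r$ exceeds any prescribed constant when $c_0$ is small.

Identify $m\times m$ GOE matrices with standard Gaussian vectors by rescaling their independent entries, and let $Y_1,\dots,Y_k$ be as in Lemma~\ref{lem:corr}. Each $Y_l$ is a GOE matrix. The sum $Y=k^{-1/2}\sum_lY_l$ has the law of $aG$, where $a^2=1+(k-1)t$. Fix $U\in\mathrm{St}(m,r)$, put $\sigma=2+3g$ and $\beta=m^{-3/2}$, and set
\[
C_i=\frac12I+h\begin{pmatrix}\sigma I_r&\beta U^\top\\\beta U&0\end{pmatrix}+\frac\delta{16}\sum_{l=1}^k\mathbf 1[i\in S_l]\begin{pmatrix}0&0\\0&Y_l\end{pmatrix}.
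\]
Their average is
\[
\bar C=\frac12I+h\begin{pmatrix}\sigma I_r&\beta U^\top\\\beta U&Y\end{pmatrix}.
\]
Suppose that $a\le1+g/4$. By (F2), with probability at least $0.99$ we have $\|Y\|_2\le2+2g$ and $\max_l\|Y_l\|_2\le3$. On this event $\|C_i-I/2\|_2\le7/16$ and $\|C_i-\bar C\|_2\le6\delta/16$. By Lemma~\ref{lem:proj}, the eigengap is at least $hg=\Delta$. So the input is admissible.

\emph{PCA detects the correlation.} Let $\hat V$ be the lower left block of $xx^\top$, and put $\hat F=\beta^{-1}\tr(U^\top\hat V)$. On the event above, $(\sigma I-Y)^{-1}=\phi(Y)$. For a successful output, Lemma~\ref{lem:proj} gives
\begin{equation}\label{readout}
\big|\hat F-\tr(U^\top\phi(Y)U)\big|\le8r\beta/g^2+\sqrt r\,\epsilon/\beta\le9\sqrt{r/m}.
\end{equation}
For a large absolute constant $c_1$, chosen before $c_0$, define
\[
a_1=1+c_1\Big(\frac{\sqrt g}{mr}\Big)^{1/2},\qquad t_1=\frac{a_1^2-1}{k-1}\le\frac{6(a_1-1)}k .
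\]
Then $a_1\le1+g/4$ and $t_1\le1/2$. By Lemma~\ref{lem:goe}, the means of $F_1$ and $F_{a_1}$ differ by $\Omega(c_1)\sqrt{r/(m\sqrt g)}$. Their standard deviations and the error \eqref{readout} are $O(1)\sqrt{r/(m\sqrt g)}$. The designated agent compares $\hat F$ with the midpoint of the two means. By Chebyshev's inequality, this decides between $t=0$ and $t=t_1$ with success probability at least $2/3-0.02$ in each case.

\emph{From the network to the blackboard.} For an integer $0\le j<D/2$, the radius-$j$ neighborhoods of $S_1,\dots,S_k$ are disjoint. Player $l$ knows $Y_l$, simulates the neighborhood of $S_l$, and writes every message that leaves it. All other agents have public inputs, so every player can simulate them from the blackboard.

Every written message comes from an agent at distance exactly $j$ from $\bigcup_lS_l$. Different values of $j$ thus use disjoint sets of messages. Count only admissible inputs, and add the expected written lengths for $t=0$ and $t=t_1$. For some $j$, this sum is at most $4\Bits/D$. Stop the simulation for this $j$ after $400\Bits/D$ bits. By Markov's inequality, we obtain a blackboard protocol with $b=400\Bits/D+2$ bits that succeeds with probability at least $0.6$ in each case.

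Lemma~\ref{lem:corr} now gives $1/5\le2t_1\sqrt{2kb}$, that is,
\[
b\ge\frac1{200kt_1^2}\ge\frac{kmr}{7200c_1^2\sqrt g}.
\]
Since $m$ is large, $\Bits=\Omega(Dk\,dr/\sqrt g)=\Omega(dr\tau\sqrt\kappa)$. Together with Lemma~\ref{lem:easy}, this proves the theorem. \qed

\section{The lower bound on rounds}\label{app:rounds}

\subsection{Proof of Lemma~\ref{lem:chase}}
Let $\omega$ be the uniform measure on the unit sphere of $\R^m$, and put $u_0=e_1$. Let $\Fcal_i$ be generated by $U_1,\dots,U_i$ and the messages of the first $i$ phases. Conditioning on $\Fcal_i$ restricts the two parties' inputs separately, so they remain independent.

Let $\mu_i$ be the law of $U_{i+1}$ given $\Fcal_i$, and write $\mu_iu$ for its image under $U\mapsto Uu$. Define
\[
\psi_i(u)=W_2(\mu_iu,\omega),\qquad w_i=\big(\E\,\psi_i(u_i)^2\big)^{1/2}.
\]
Then $w_0=0$. Each $\psi_i$ is $1$-Lipschitz, because rotations preserve distances.

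For any matrix $E$, we have $\int\|Eu\|^2d\omega(u)=\|E\|^2/m$. An optimal coupling of $\mu_i$ with Haar measure and (F3) therefore give
\begin{equation}\label{average}
\E\int\psi_i^2\,d\omega\le\frac{8\,I(U_{i+1};\Fcal_i)}{m(m-2)}\le\frac{16b}{m^2}.
\end{equation}
The last step uses the independence of $U_{i+1}$ from the earlier factors.

Suppose that Alice holds $U_i$; the other case is symmetric. Then $\mu_i$ depends only on $\Fcal_{i-1}$ and Bob's message in phase $i$. Given $\Fcal_{i-1}$, the function $\psi_i$ is thus independent of $u_i$, whose law is $\mu_{i-1}u_{i-1}$. Conditionally on $\Fcal_{i-1}$, couple $u_i$ optimally with a uniform vector, independently of $\psi_i$. The Lipschitz property and \eqref{average} give
\[
w_i\le w_{i-1}+4\sqrt b/m .
\]
Hence $w_{j-1}\le4K\sqrt b/m$.

Condition on $\Fcal_{j-1}$ and on the input of the party who does not hold $U_j$. This fixes $\hat u$, while $u_j$ still has law $\mu_{j-1}u_{j-1}$. So there is a uniform vector $u'$, independent of $\hat u$, with $\E\|u_j-u'\|^2=w_{j-1}^2$. The points $u'$ and $-u'$ cannot both be within $1/2$ of $\hat u$, so $\Pr[\|\hat u-u'\|\le1/2]\le1/2$. Markov's inequality gives $\Pr[\|u_j-u'\|>1/4]\le16w_{j-1}^2$. Adding the two bounds proves the lemma. \qed

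\subsection{Proof of Theorem~\ref{thm:rounds}}
Choose $S_1,S_2$ of mass exactly $p$ at distance $D$, with $\rho=D\sqrt p$. Put
\[
h=\frac{p\delta}{16},\qquad\gamma=\sqrt{\frac\Delta h}=\frac4{\sqrt{p\kappa}},\qquad K=\Big\lfloor\frac{\log(1/\epsilon)}{2\gamma}\Big\rfloor .
\]
If $K\le3$, then $\rho\sqrt\kappa\log(1/\epsilon)=O(D)$ and Lemma~\ref{lem:easy} suffices. Assume $K\ge4$, and put $m=\lfloor(d-r)/K\rfloor$. We have $1\le\Bits\le c_0d^2/K^4$, so $m\ge d/(4K)\ge4$.

\emph{The hard inputs.} Define $z\in(0,1)$ by $z+1/z=2+\gamma^2$. Then $z\ge e^{-\gamma}$. Also $1-z=\gamma\sqrt z$, which implies $1-z\ge\min\{3/4,\gamma/2\}\ge1/(2\sqrt\kappa)$.

Split a vector $y\in\R^d$ into a scalar $y_0$, blocks $y_1,\dots,y_K\in\R^m$, a block $y'\in\R^{r-1}$, and unused coordinates. With $U_j$ and $u_j$ as in Lemma~\ref{lem:chase}, define symmetric matrices by
\begin{align*}
y^\top M_0y&=y_0^2/z+z\|y_K\|^2+(2+\gamma^2)\|y'\|^2,\\
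y^\top M_1y&=2y_0\langle y_1,u_1\rangle+2\sum_{j\ge3\text{ odd}}\langle y_j,U_jy_{j-1}\rangle,\\
y^\top M_2y&=2\sum_{j\ge2\text{ even}}\langle y_j,U_jy_{j-1}\rangle .
\end{align*}
Set
\[
C_i=\tfrac12I+hM_0+\tfrac\delta{16}\big(\mathbf 1[i\in S_1]M_1+\mathbf 1[i\in S_2]M_2\big).
\]
Then $\bar C=\frac12I+hM$, where $M=M_0+M_1+M_2$. Since $\|M_1\|_2,\|M_2\|_2\le1$ and $h\|M_0\|_2=2h+\Delta$, the norm conditions of Assumption~\ref{ass:data} hold.

Direct substitution shows that $v=(1,zu_1,\dots,z^Ku_K,0)$ is an eigenvector of $M$ with eigenvalue $2+\gamma^2$. A change of basis in each block turns all $U_j$ into the identity. Omitting the term $y_0^2/z$ and the block $y'$ then leaves a nonnegative matrix with row sums at most $2$. The omitted part has rank $r$, so $\lambda_{r+1}(M)\le2$. Thus the eigengap of $\bar C$ is at least $h\gamma^2=\Delta$, and the leading eigenspace is spanned by $v$ and the block $y'$.

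The $(j,0)$ block of $P_*$ is $z^ju_j/\|v\|^2$. Its scalar coefficient is known to all agents, and is at least $(1-z)z^K\ge\sqrt\epsilon/(2\sqrt\kappa)$. A successful output therefore determines every $u_j$ to within $2\sqrt{\kappa\epsilon}\le1/4$.

\emph{From the network to two parties.} Fix a random string for which the protocol succeeds with probability at least $2/3$ over the $U_j$. Divide the rounds into phases of length $D$. Within a phase, the messages sent by $S_1$ do not depend on those sent by $S_2$, and conversely. Given the earlier phases, Alice can thus compute and announce the former, while Bob does the same for the latter. Both can then simulate all remaining agents. This protocol has at most $2^{\Bits}$ transcripts.

Suppose that $\Rounds\le(K-2)D$. One party can compute the output. Choose $j\in\{K-1,K\}$ so that this party does not hold $U_j$, and add empty phases if needed. By Lemma~\ref{lem:chase}, the success probability is at most
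\[
\tfrac12+256K^2\Bits/m^2\le\tfrac12+4096c_0<\tfrac23 ,
\]
a contradiction. Hence $\Rounds>(K-2)D=\Omega(\rho\sqrt\kappa\log(1/\epsilon))$. Together with Lemma~\ref{lem:easy}, this proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{chen} S. Chen, A. Garcia, M. Hong, and S. Shahrampour, ``Decentralized Riemannian gradient descent on the Stiefel manifold,'' in \emph{ICML}, 2021.
\bibitem{ye} H. Ye and T. Zhang, ``DeEPCA: Decentralized exact PCA with linear convergence rate,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{li} S. Li and J. Hu, ``A retraction-free EXTRA method for decentralized optimization on the Stiefel manifold,'' arXiv:2604.23754, 2026.
\bibitem{deng} K. Deng, J. Hu, and H. Wang, ``Decentralized Douglas-Rachford splitting methods for smooth optimization over compact submanifolds,'' arXiv:2311.16399, 2023.
\bibitem{musco} C. Musco and C. Musco, ``Randomized block Krylov methods for stronger and faster approximate singular value decomposition,'' in \emph{NeurIPS}, 2015.
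\bibitem{gss} D. Garber, O. Shamir, and N. Srebro, ``Communication-efficient algorithms for distributed stochastic principal component analysis,'' in \emph{ICML}, 2017.
\bibitem{garber} D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, and A. Sidford, ``Faster eigenvector computation via shift-and-invert preconditioning,'' in \emph{ICML}, 2016.
\bibitem{lazy} Z. Allen-Zhu and Y. Li, ``LazySVD: Even faster SVD decomposition yet without agonizing pain,'' in \emph{NeurIPS}, 2016.
\bibitem{pan} V. Pan and R. Schreiber, ``An improved Newton iteration for the generalized inverse of a matrix, with applications,'' \emph{SIAM J. Sci. Stat. Comput.}, vol. 12, 1991.
\bibitem{st} D. Spielman and S.-H. Teng, ``Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 35, 2014.
\bibitem{ser} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{STOC}, 2018.
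\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{zhou} D. Zhou and Q. Gu, ``Lower bounds for smooth nonconvex finite-sum optimization,'' in \emph{ICML}, 2019.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{kvw} R. Kannan, S. Vempala, and D. Woodruff, ``Principal component analysis and higher correlations for distributed data,'' in \emph{COLT}, 2014.
\bibitem{bwz} C. Boutsidis, D. Woodruff, and P. Zhong, ``Optimal principal component analysis in distributed and streaming models,'' in \emph{STOC}, 2016.
\bibitem{cr} A. Chakrabarti and O. Regev, ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
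\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{STOC}, 2019.
\bibitem{wz} D. Woodruff and Q. Zhang, ``Tight bounds for distributed functional monitoring,'' in \emph{STOC}, 2012.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{crr} A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, ``Topology matters in communication,'' in \emph{FOCS}, 2014.
\bibitem{tropp} J. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{ds} K. Davidson and S. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{ttk} D. Timushev, A. Tikhomirov, and A. Kholopov, ``Rate of convergence to the semicircle law for the Gaussian orthogonal ensemble,'' \emph{Theory Probab. Appl.}, vol. 52, 2008.
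\bibitem{ov} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
\bibitem{meckes} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{ls} N. Linial and M. Saks, ``Low diameter graph decompositions,'' \emph{Combinatorica}, vol. 13, 1993.
\end{thebibliography}
\end{document}
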